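# Private Tuple Ordering for Sample-and-Explore under User-level Differential Privacy

Claude

*Autonomous unpublished manuscript*

Under user-level differential privacy (user-DP), a record may be contributed jointly by a tuple of $\ell$ users. The sample-and-explore strategy of Fang and Yi samples users and retrieves the records in which they come first. Its privacy amplification loses a factor $\tau$, a promised bound on the number of users who come first in the records of any one user. The order of the tuples is fixed in advance, although the best order for a given instance may have a far smaller bound $\kappa$. That order, however, depends on the private data.

We ask how good an order can be chosen privately, and answer the question up to factors polynomial in $\log(N/\delta)/\varepsilon$, where $N$ is the size of the user domain. For every fixed $\ell$, a one-time privacy cost of $O(\varepsilon)$ and $O(\delta)$ suffices to obtain $\tau=\tilde O(\kappa^2)$. Privacy needs no promise, and no record is lost on instances that admit an order with bound $\kappa$. For $\ell\ge3$, constant $\varepsilon$ and $\delta\le 1/N$, the square is necessary: every ordering procedure that keeps the records and can safely precede arbitrary private mechanisms has $\tau=\Omega(\min\{\kappa^2,N\})$. The results are asymptotic, and we make no claim about running time.

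CCS Concepts: • **Security and privacy** → **Database and storage security**.

Additional Key Words and Phrases: Differential privacy, Random sampling, Hypergraphs

## 1 INTRODUCTION

We use differential privacy (DP) in the following form.

**Definition 1.1.** Random variables $X,X'$ are *indistinguishable*, written $X\approx_{\varepsilon,\delta}X'$, if for every measurable set $Z$,
$$\Pr[X\in Z]\le e^\varepsilon\Pr[X'\in Z]+\delta,$$
and the same holds with $X$ and $X'$ exchanged. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathcal M(I)\approx_{\varepsilon,\delta}\mathcal M(I')$ for all neighboring instances $I,I'$.

### 1.1 User-level Differential Privacy

We work in the model of Fang and Yi [12]. The user domain $\mathcal U$ is public and has size $N\ge3$. An instance $I$ has a set of users and a set of records. Each record is contributed by a tuple of $\ell$ users, not necessarily distinct. Two instances are neighbors if one results from the other by deleting some records of a single user $u^*$, the *witness*, or by deleting $u^*$ with all of its records. We write $I-u^*$ for the result of the latter operation.

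Throughout, $\ell\ge2$ is fixed and hidden constants may depend on it. The notation $\tilde O$ hides a factor polynomial in $\log(N/\delta)/\varepsilon$, whose degree depends on $\ell$.

### 1.2 Sampling and the Order of the Tuples

Call the first user in a record's tuple its *owner*. Sample-and-explore [12] samples users, collects the records that they own, and runs a user-DP mechanism on the result.

An *ordering* $J$ of an instance chooses an owner for each record among its contributors. The records keep their contents, so query answers are unaffected. Two orderings are neighbors if their instances are neighbors and their common records have the same owners. Define
$$\Lambda(J,u)=\{u\}\cup\{\text{owners of the records contributed by }u\},\qquad \tau(J)=\max_{u\in\mathcal U}|\Lambda(J,u)|.$$
A record of $u$ enters the sample only if a member of $\Lambda(J,u)$ is sampled. This is the set used in the amplification proof of [12, Section 5.2 and Example 5.2]. Given a promised *neighbor bound* $\tau(J)\le\tau$, that proof amplifies privacy by about $\tau$ times the sampling rate.

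Fang and Yi observe that the order matters, and choose it by hand from the schema or the user IDs. The best possible choice achieves
$$\kappa(I)=\min\{\tau(J): J\text{ is an ordering of }I\}.$$

*Example 1.1.* Let $\ell=3$, and let $h_1,h_2,h_3$ have the three largest IDs. User $h_i$ occupies position $i$ in $m$ tuples, and every other user appears once. Giving each record to a fixed position, or to its smallest ID, yields $\tau=m+1$. Giving it to its $h_i$ shows that $\kappa(I)=2$. □

Simply computing a good order invalidates the privacy analysis.

*Example 1.2.* Let $\ell=2$, and give each record to the contributor with more records, breaking ties toward the smaller ID. Start with $m$ disjoint pairs, then add a user $u^*$ who shares a record with the larger ID of every pair. All $m$ original records change owner, although none involves $u^*$. □

This raises our question: *how close to $\kappa(I)$ can the neighbor bound be if the order is chosen privately?*

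### 1.3 Our Results

An *ordering procedure* $\mathcal O$ takes an instance, possibly drops some records, and orders the rest. Its output is not released. It is the input to later mechanisms.

**Definition 1.2.** $\mathcal O$ is $(\varepsilon,\delta)$-*stable* if $\mathcal O(I)-u^*\approx_{\varepsilon,\delta}\mathcal O(I-u^*)$ for all $I$ and $u^*$.

This is the distributional node stability of Aden-Ali et al. [1], applied to owners. It is a form of joint differential privacy [17].

Section 4 shows that a stable order is paid for once. Every later round of sample-and-explore is then amplified according to the neighbor bound of that order.

Section 5 contains the main construction. Given any $\kappa$, it is $(\varepsilon,\delta)$-stable and guarantees $\tau=\tilde O(\kappa^2)$ on every instance. It drops nothing if $\kappa(I)\le\kappa$, however many records a user contributes. The parameter $\kappa$ can itself be estimated privately.

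Section 6 proves that $\tau=\Omega(\min\{\kappa^2,N\})$ is necessary for $\ell\ge3$, constant $\varepsilon$ and $\delta\le1/N$. The bound covers every procedure that keeps the records and remains private when followed by an arbitrary $(1,0)$-DP mechanism, whether or not it is stable. Ordering by ID always gives $\tau\le N$, so in this regime the answer is
$$\tilde\Theta(\min\{\kappa^2,N\}).$$
The square first appears with three users per record. For $\ell=2$, the same construction gives $\tilde O(\kappa)$.

The exponent hidden in $\tilde O$ is $O(\ell^22^\ell)$, and the procedure reads the whole instance. These results therefore describe what is possible, rather than a method ready for deployment.

## 2 RELATED WORK

Amplification by sampling under record-level DP is treated in [2]. Fang and Yi [12] extend it to jointly contributed records and arbitrary user-DP mechanisms, with a fixed order and a promised $\tau$. DP-S4S [18] avoids $\tau$ for aggregation queries by sampling records and analyzing particular truncation mechanisms. Our concern is amplification for arbitrary mechanisms. Sampling has also been analyzed for private graph property testing [14], and for learning when the pattern of joint contributions is public [15].

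The work closest in technique is that of Aden-Ali et al. [1]. They stably project a graph onto one of bounded maximum degree, using one private counter per node, and leave hypergraphs open. A degree projection must discard most records of a heavy user, whereas an ordering keeps them. We borrow their idea that a user's own counter can limit its influence on all other counters. Private counters were used earlier for jointly private allocation [16].

For $\ell=2$, the quantity $\kappa(I)-1$ is the smallest maximum out-degree of an orientation of the underlying graph. Low out-degree orderings have been computed under edge-DP [8], which protects a single edge.

Our construction also uses the binary tree counter [7, 9], primal-dual charging as in vertex cover [3], and geometric peeling as in [4]. The last step of our lower bound is a fingerprinting argument [5, 11], in the score-function form of [6].

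## 3 PRELIMINARIES

### 3.1 Differential Privacy

We use the following standard facts [10].

- Indistinguishability is preserved by post-processing and by taking mixtures with common weights.
- Along a chain of relations $\approx_{\varepsilon_i,\delta_i}$, the endpoints are indistinguishable with parameters $\varepsilon=\sum_i\varepsilon_i$ and $e^\varepsilon\sum_i\delta_i$.
- Adding Laplace noise of scale $\Delta/\varepsilon$ to a function of sensitivity $\Delta$ is $(\varepsilon,0)$-DP.

**Lemma 3.1 (Composition [10]).** *Fix two inputs. If each of $k$ adaptively chosen mechanisms has $(\varepsilon,\delta)$-indistinguishable outputs on them, then for every $\delta_1>0$ the joint outputs are indistinguishable with parameters $\sqrt{2k\ln(1/\delta_1)}\,\varepsilon+k\varepsilon(e^\varepsilon-1)$ and $k\delta+\delta_1$.*

### 3.2 Adaptive Gaussian Noise

We need a variant of fully adaptive composition (see [13]) whose hypothesis concerns only one of the two processes.

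**Lemma 3.2.** *Let $Y,Y'$ be finite sequences with $Y_i=f_i(Y_{<i})+\xi_i$ and $Y'_i=f'_i(Y'_{<i})+\xi_i$, where the $\xi_i$ are independent standard Gaussians. Suppose that, with probability at least $1-\delta$,*
$$\sum_i\big(f_i(Y_{<i})-f'_i(Y_{<i})\big)^2\le\mu^2.\tag{1}$$
*If $\mu^2/2+\mu\sqrt{2\ln(1/\delta)}\le\varepsilon\le1$, then $Y\approx_{\varepsilon,12\delta}Y'$.*

*Proof.* Define $Y''$ with means $f''_i$, where $f''_i=f'_i$ if the sum in (1), evaluated on the current history through index $i$, is at most $\mu^2$, and $f''_i=f_i$ otherwise. The differences $d_i=f_i-f''_i$ are determined by the past and always satisfy $\sum d_i^2\le\mu^2$.

Under the law of $Y$, the log-likelihood ratio against $Y''$ is $\sum d_i\xi_i+\frac12\sum d_i^2$. For each real $a$, the variable $\exp(a\sum d_i\xi_i-\frac{a^2}2\sum d_i^2)$ has mean one. By Markov's inequality, the log-likelihood ratio exceeds $\varepsilon$ with probability at most $\delta$. The other direction is symmetric, so $Y\approx_{\varepsilon,\delta}Y''$.

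Consequently, $Y''$ violates (1) with probability at most $(e^\varepsilon+1)\delta\le4\delta$. The densities of $Y'$ and $Y''$ agree on sequences satisfying (1), so their total variation distance is at most $4\delta$. The claim follows from $4e+1\le12$. □

## 4 PRIVACY AMPLIFICATION UNDER A STABLE ORDER

We first explain why stability is enough. We use the Poisson form $\mathcal S$ of sample-and-explore: each user is selected independently with probability $q$, and the sample consists of the records owned by selected users. As in [12], we assume that the mechanism $\mathcal M$ run on the sample ignores users without contributions. Let $\mathcal M$ be $(\varepsilon,\delta)$-DP.

Suppose two orderings differ by the deletion of some records owned by one user $v$. Fix the selection of all other users, and fix an output event. Let $p_0$ be its probability when $v$ is not selected, and let $p_1,p_1'$ be its probabilities under the two orderings when $v$ is selected. The three samples are pairwise neighbors, so $p_1\le e^\varepsilon\min(p_0,p_1')+\delta$. As in record-level amplification [2], this gives
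$$(1-q)p_0+qp_1\le e^{\varepsilon_q}\big((1-q)p_0+qp_1'\big)+q\delta,\qquad \varepsilon_q=\ln(1+q(e^\varepsilon-1)).$$
The same holds with $p_1$ and $p_1'$ exchanged. If $\tau(J)\le\tau$, we can pass from $J$ to $J-u^*$ in at most $\tau$ such steps, one per member of $\Lambda(J,u^*)$. Hence
$$\mathcal M(\mathcal S(J))\approx_{\tau\varepsilon_q,\ e^{\tau\varepsilon_q}\tau q\delta}\mathcal M(\mathcal S(J-u^*)).\tag{2}$$

Now let $\mathcal O$ be $(\varepsilon_0,\delta_0)$-stable. Let $\mathcal A$ be any mechanism with $\mathcal A(J)\approx_{\varepsilon_A,\delta_A}\mathcal A(J-u^*)$ for every output $J$ of $\mathcal O$ and every $u^*$. Then
$$\mathcal A(\mathcal O(I))\approx_{\varepsilon_A,\delta_A}\mathcal A(\mathcal O(I)-u^*)\approx_{\varepsilon_0,\delta_0}\mathcal A(\mathcal O(I-u^*)).$$
Neighbors $I,I'$ with witness $u^*$ satisfy $I-u^*=I'-u^*$. Thus, for $\varepsilon_0,\varepsilon_A\le1$,
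$$\mathcal A\circ\mathcal O\text{ is }\big(2\varepsilon_0+2\varepsilon_A,\ O(\delta_0+\delta_A)\big)\text{-DP}.\tag{3}$$

Take $\mathcal A$ to be $k$ rounds of sample-and-explore. Combining (2), (3) and Lemma 3.1, with $\varepsilon_q\le2q\varepsilon$ for $\varepsilon\le1$, proves the following.

**Theorem 4.1.** *Let $\mathcal O$ be $(\varepsilon_0,\delta_0)$-stable, with $\tau(\mathcal O(I))\le\tau$ always. Run $\mathcal O$ once. Then run $k$ adaptively chosen $(\varepsilon,\delta)$-DP mechanisms that ignore users without contributions, each on a fresh sample of rate $q$. Suppose that $\varepsilon_0,\varepsilon\le1$, that $0<\delta_1\le1/2$, and that*
$$\varepsilon_1=q\tau\varepsilon\sqrt{k\ln(1/\delta_1)}$$
*is at most a sufficiently small constant. Then the whole computation is $(2\varepsilon_0+O(\varepsilon_1),\ O(\delta_0+\delta_1+kq\tau\delta))$-DP on all instances.*

## 5 A STABLE ORDERING PROCEDURE

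### 5.1 Groups, Anchors and Loads

The *group* of a record is its set of contributors. Records with the same group will receive the same owner, so we work with distinct groups. Each unassigned group $e$ has a tentative owner $r(e)\in e$, its *anchor*. Given a collection $F$ of groups, the *load* of a nonempty user set $S$ is
$$\operatorname{load}(S)=|\{r(e):e\in F,\ S\subseteq e\}|.$$

The procedure runs in rounds. A round defers groups until every single user has small load, and gives the remaining groups to their anchors. The deferred groups receive new anchors, of which there will be at most half as many.

To decide what to defer, sets with high load charge the groups that contain them. Every set of at most $\ell$ users has a noisy counter for these charges. When a counter fills, all groups containing its set are deferred. The counter of $\{u^*\}$ limits the total influence of $u^*$, while the counter of $T\cup\{u^*\}$ limits its direct influence on the counter of $T$. A round first reduces the loads of sets of size $\ell-1$, then those of size $\ell-2$, and so on. In this way, no one user can greatly change the load of a set of other users while that set is being processed.

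Fix an integer $\kappa\ge1$ and $\varepsilon,\delta\in(0,1]$. Let $L=\ln(N/(\varepsilon\delta))$ and $Q=\lceil cL^4/\varepsilon\rceil$, where $c\ge2$ is a sufficiently large constant depending on $\ell$. Set
$$\beta_i=Q^{2^\ell-2^i+1}\quad(1\le i\le\ell),\qquad \gamma=\frac1{Q\beta_1},\qquad t_{\max}=2\beta_1N^\ell,\qquad H=\ln(6t_{\max}),$$
$$P=10\ell2^\ell\beta_1,\qquad K_\ell=2P\kappa^2,\qquad K_j=\frac{HK_{j+1}}{\gamma^{\ell+1}}\quad(1\le j<\ell).$$
Here $\beta_i$ is the capacity of the counter of an $i$-set, and $K_j$ is the target load of a $j$-set. With $\beta_{\ell+1}=0$, these choices give, for $1\le i\le\ell$,
$$\frac{\beta_1\beta_{i+1}}{\beta_i^2}\le Q^{-2},\qquad \frac{\gamma\beta_1}{\beta_i}\le Q^{-2}.\tag{4}$$

### 5.2 The Charges

Fix $1\le j<\ell$ and a collection $F$ of anchored groups. For each $j$-set $S$, partition the groups containing $S$ into *cells* according to their anchors. There are $\operatorname{load}(S)$ cells.

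Dividing a unit charge equally within a cell would be unstable, because deleting one user could greatly increase the remaining shares. We smooth the shares using the other strategy of [12], simple sampling. Let $Y$ contain each user independently with probability $\gamma$. In each cell, pick uniformly one of the groups contained in $Y$, if there is one. Let $\omega(S,e)$ be the probability that $e$ is picked, and let $s(S)=\sum_{e\supseteq S}\omega(S,e)$.

The shares in a cell sum to the probability that $Y$ contains some group of the cell, which lies in $[\gamma^\ell,1]$. Therefore
$$\gamma^\ell\operatorname{load}(S)\le s(S)\le\operatorname{load}(S),\tag{5}$$
and $s(S)$ never increases when groups are removed.

Define the price of $S$, the charge of a group $e\in F$, and the total charge of a user set $T$ by
$$\lambda(S)=\min\Big\{1,\exp\Big(\frac{\gamma s(S)}{K_{j+1}}-H\Big)\Big\},$$
$$m(e)=\sum_{S\subseteq e,\ |S|=j}\lambda(S)\,\omega(S,e),\qquad m[T]=\sum_{e\in F,\ e\supseteq T}m(e).$$
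Note that $\sum_em(e)\le\sum_Ss(S)\le N^{j+1}\le N^\ell$.

**Lemma 5.1.** *Suppose every $(j+1)$-set has load at most $K_{j+1}$ in $F$. Let $F'$ consist of the groups of $F$ that avoid $u^*$, and use primes for quantities computed from $F'$. Then*

1. *$|m(e)-m'(e)|\le2\gamma\,m(e)$ for every $e\in F'$;*
2. *$\sum_{e\in F'}|m(e)-m'(e)|\le(H+1)\,m[\{u^*\}]$.*

*Proof.* Only sets $S$ that avoid $u^*$ charge groups of $F'$. Fix such an $S$ and omit it from the notation.

Let $e\in F'$ contain $S$. Given $Y$, the probability of picking $e$ in $F'$ does not depend on whether $u^*\in Y$. It is at least the corresponding probability in $F$, with equality if $u^*\notin Y$. Hence
$$(1-\gamma)\,\omega'(e)\le\omega(e)\le\omega'(e).\tag{6}$$

Let $a$ be the total share of the groups that contain $S\cup\{u^*\}$. These groups lie in $\operatorname{load}(S\cup\{u^*\})$ cells, so $a\le K_{j+1}$. Summing over the groups of $F'$ that contain $S$, we have $\sum_e(\omega'(e)-\omega(e))=s'-s+a$. The left side is nonnegative and $s'\le s$, so
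$$0\le s-s'\le a,\qquad \sum_e(\omega'(e)-\omega(e))\le a.$$
In particular, $\lambda'\le\lambda\le e^\gamma\lambda'$. Together with (6), summing over $S$ gives $(1-\gamma)m'(e)\le m(e)\le e^\gamma m'(e)$. Since $\gamma\le1/2$, the first claim follows.

For the second claim, observe that
$$\sum_e|\lambda\omega(e)-\lambda'\omega'(e)|\le\lambda a+(\lambda-\lambda')s'.$$
If $\lambda'=1$, the last term vanishes. Otherwise $s'<HK_{j+1}/\gamma$ and $\lambda-\lambda'\le\lambda\gamma a/K_{j+1}$, so it is at most $H\lambda a$. Finally, the sum of $\lambda a$ over all $S$ avoiding $u^*$ is at most $m[\{u^*\}]$. □

### 5.3 The Algorithm

Algorithm 1 gives the procedure. We call each iteration of the loop over $j$ a *phase*.

```
Algorithm 1: Stable ordering

Input : An instance I and parameters κ, ε, δ
Output: An ordering of a sub-instance of I

 1  E ← the groups of I, each anchored at its smallest ID
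 2  repeat ⌊log₂ N⌋ + 1 times
 3      F ← E;  E ← ∅
 4      for j = ℓ−1, ..., 1 do
 5          start a new counter for each T ⊆ 𝒰 with 1 ≤ |T| ≤ ℓ
 6          for t = 1, ..., t_max do
 7              compute the charges from the current F and j
 8              add m[T] / N^ℓ to the counter of each T
 9              flag each T whose noisy count is at least β_|T|
10              for each e ∈ F containing a flagged set do
11                  T ← the lexicographically first such set
12                  move e from F to E, with new anchor min T
13      give each group remaining in F to its anchor
14  drop the records of the groups remaining in E
```

Each counter is a binary tree counter [7, 9] with $h=\lfloor\log_2t_{\max}\rfloor+1$ levels. When a dyadic interval of steps ends, the counter of $T$ stores the sum of its increments over that interval plus the noise
$$\frac{\beta_{|T|}}{2h\zeta}\,\xi,$$
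where $\xi$ is an independent standard Gaussian clipped to $[-\zeta,\zeta]$. A noisy count is the sum of at most $h$ stored values. Let $\delta'=\delta/20$ and $\zeta=\sqrt{2\ln(2n_0/\delta')}$, where $n_0$ is the total number of Gaussians drawn. This number does not depend on the instance. The probability that any clipping occurs is at most $\delta'$.

The error of the counter of $T$ is always at most $\beta_{|T|}/2$. Its increments are at most one, and they stop once $T$ is flagged. Write $a_T$ for its true count at the end of a phase. Since $\beta_{|T|}\ge2$,
$$a_T\le2\beta_{|T|}\ \text{ always},\qquad a_T\ge1\ \text{ if }T\text{ was flagged}.\tag{7}$$

### 5.4 The Neighbor Bound

**Lemma 5.2.** *On every instance, each $j$-set has load at most $K_j$ after phase $j$.*

*Proof.* Suppose $s(S)\ge HK_{j+1}/\gamma$ at the end of the phase. Since $s(S)$ never increases, we had $\lambda(S)=1$ and $s(S)\ge1$ at every step. For $u\in S$, it follows that $a_{\{u\}}\ge t_{\max}/N^\ell=2\beta_1$. Then $\{u\}$ was flagged, which forces $s(S)=0$, a contradiction. Thus $s(S)<HK_{j+1}/\gamma$, and (5) gives the claim. □

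An $\ell$-set has load at most one, and loads do not increase within a round. The hypothesis of Lemma 5.1 therefore holds at every step. Moreover, each round adds at most $K_1$ owners to any user, so on every instance
$$\tau(\mathcal O(I))\le1+(\lfloor\log_2N\rfloor+1)K_1=\tilde O(\kappa^2).\tag{8}$$

The next lemma is where the square arises.

**Lemma 5.3.** *If $\kappa(I)\le\kappa$, no record is dropped.*

*Proof.* Fix an optimal ordering $J^*$, and let $R$ be the set of anchors at the start of a round. Define
$$X=\{o:\ o\in\Lambda(J^*,r)\text{ for more than }P\kappa\text{ anchors }r\in R\}.$$
Since $\sum_{r\in R}|\Lambda(J^*,r)|\le\kappa|R|$, we have $|X|\le|R|/P$.

Consider any step of phase $j$, a $j$-set $S$, and a user $v\in S$. Let $e\in F$ contain $S$ and avoid $X$. The owner $o$ in $J^*$ of any record with group $e$ satisfies
$$o\in\Lambda(J^*,v),\qquad o\notin X,\qquad o\in\Lambda(J^*,r(e)).$$
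There are at most $\kappa$ choices of $o$, and at most $P\kappa$ choices of $r(e)$ for each. Hence the groups that contain $S$ and avoid $X$ occupy at most $P\kappa^2$ cells. Their total share is at most $K_\ell/2\le K_{j+1}/2$.

Let $W$ be the sum of $N^{-\ell}\sum_em(e)$ over all steps of the phase. We split it according to the set $S$ that produces the charge.

- If $s(S)>K_{j+1}$, at least half of its charge goes to groups that meet $X$. By (7), such sets contribute at most $2\sum_{x\in X}a_{\{x\}}\le4\beta_1|X|$.
- If $s(S)\le K_{j+1}$, then $\lambda(S)\le e^{1-H}$. Such sets contribute at most $t_{\max}e^{1-H}<1/2$.

Thus $W\le4\beta_1|X|+1/2$. If $X$ is empty, every $a_T$ is below one and nothing is flagged. Otherwise, the number of flagged sets is at most
$$\sum_Ta_T\le2^\ell W\le5\cdot2^\ell\beta_1|X|.$$
Each flagged set supplies at most one new anchor. Summing over the phases, the next round has at most $5\ell2^\ell\beta_1|X|\le|R|/2$ anchors. Initially $|R|\le N$, so no group remains after the last round. □

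### 5.5 Stability

Fix $I$ and $u^*$, and condition on the clipped noise of all counters whose sets contain $u^*$. The *transcript* is the chronological sequence of values stored by all other counters.

Whether a group $e$ is deferred, and which anchor it receives, depends only on the flags of subsets of $e$. A common transcript therefore gives every group avoiding $u^*$ the same history on $I$ and on $I-u^*$. This has two consequences:

- $\mathcal O(I)-u^*$ and $\mathcal O(I-u^*)$ are the same function of the transcript.
- At each step, the two current collections of groups are the $F$ and $F'$ of Lemma 5.1.

Take a transcript from a run on $I$, and consider one phase. For $T\not\ni u^*$, let
$$D_T=N^{-\ell}\sum_t\big|m_t[T]-m'_t[T]\big|,$$
where $t$ indexes the steps. The difference comes from groups that contain $u^*$ and from changes in the charges of other groups. By Lemma 5.1(1) and (7), for $|T|=i$,
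$$D_T\le a_{T\cup\{u^*\}}+2\gamma a_T\le2\beta_{i+1}+4\gamma\beta_i,$$
where $a_{T\cup\{u^*\}}=0$ if $i=\ell$. Each group has at most $2^\ell$ subsets, so Lemma 5.1(2) gives
$$\sum_TD_T\le2^\ell(H+2)\,a_{\{u^*\}}\le2^{\ell+1}(H+2)\beta_1.$$
Combining these bounds with (4),
$$\sum_T\frac{D_T^2}{\beta_{|T|}^2}\le\Big(\max_T\frac{D_T}{\beta_{|T|}^2}\Big)\sum_TD_T\le\frac{12\cdot2^\ell(H+2)}{Q^2}.$$

The intervals on one level of a counter are disjoint, so the squared differences of their sums total at most $D_T^2$. Divide each stored value by its noise scale. Over all levels and phases, the sum in (1) is then at most
$$\mu^2=\ell(\log_2N+1)\cdot h\,(2h\zeta)^2\cdot\frac{12\cdot2^\ell(H+2)}{Q^2}.$$
Each of $h$, $H$ and $\zeta^2$ is $O(L+\ln c)$, so $\mu=O((L+\ln c)^3/Q)$. For sufficiently large $c$, we obtain $\mu^2/2+\mu\sqrt{2\ln(1/\delta')}\le\varepsilon$.

Now leave the Gaussians in the transcript unclipped. Each stored value is a function of the earlier ones plus fresh Gaussian noise. With probability at least $1-\delta'$, the run on $I$ coincides with a run of Algorithm 1, and the bound above applies. By Lemma 3.2, the two unclipped transcripts are $(\varepsilon,12\delta')$-indistinguishable. Restoring the clipping changes each law by at most $\delta'$ in total variation, which raises the second parameter to at most $(13+e)\delta'\le\delta$. Averaging over the noise that we conditioned on proves stability.

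Together with (8) and Lemma 5.3, this establishes our main result.

**Theorem 5.4.** *Fix $\ell\ge2$. For every integer $\kappa\ge1$ and all $\varepsilon,\delta\in(0,1]$, Algorithm 1 is $(\varepsilon,\delta)$-stable. With probability one, its output has neighbor bound*
$$\tau=O\big(\kappa^2(L/\varepsilon)^{O(\ell^22^\ell)}\big),\qquad L=\ln\frac N{\varepsilon\delta},$$
*on every instance, and it keeps every record if $\kappa(I)\le\kappa$. Consequently, Theorem 4.1 applies with $\tau=\tilde O(\kappa^2)$.*

**Setting $\kappa$.** Deleting records cannot increase $\kappa(I)$. Letting $u^*$ own all of its records shows that $\kappa(I)\le\kappa(I-u^*)+1$. Thus $\kappa(I)$ has sensitivity one, and
$$\hat\kappa=\max\big\{1,\ \lceil\kappa(I)+\operatorname{Lap}(1/\varepsilon)+\ln(1/\delta)/\varepsilon\rceil\big\}$$
can be released at an additional privacy cost of $\varepsilon$. With probability at least $1-\delta$, the Laplace noise has magnitude at most $\ln(1/\delta)/\varepsilon$. Running Algorithm 1 with $\hat\kappa$ then keeps every record and gives $\tau=\tilde O(\kappa(I)^2)$, with no prior knowledge of the instance.

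*Remark.* For $\ell=2$, the count in Lemma 5.3 improves. For a group containing $v$ and avoiding $X$, either the anchor lies in $\Lambda(J^*,v)$, or $v$ is the optimal owner. This leaves at most $\kappa+P\kappa$ anchors. Taking $K_\ell=4P\kappa$ then gives $\tau=\tilde O(\kappa)$.

## 6 THE SQUARE IS NECESSARY

Call an ordering procedure $\mathcal O$ $(\varepsilon,\delta)$-*safe* if $\mathcal A\circ\mathcal O$ is $(\varepsilon,\delta)$-DP for every $(1,0)$-DP mechanism $\mathcal A$ on orderings. By (3), an $(\varepsilon_0,\delta_0)$-stable procedure with $\varepsilon_0\le1$ is $(2\varepsilon_0+2,O(\delta_0))$-safe. Safety also allows procedures in which deleting a user changes the owners of a few other users' records arbitrarily.

In this section, $\varepsilon$ is a constant, $\delta\le1/N$, and $\mathcal O$ is $(\varepsilon,\delta)$-safe. We say that $\mathcal O$ *succeeds* if it keeps all records and its output has neighbor bound at most $K$. Assume that it succeeds with probability at least $3/4$ whenever $\kappa(I)\le\kappa$. It suffices to treat $\ell=3$, since longer tuples can repeat a user.

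### 6.1 The Instances

Let $0<\rho\le1/24$ be a small constant and $D\ge2$ a large integer constant, both depending only on $\varepsilon$. Set
$$k=\min\Big\{\Big\lfloor\frac{\kappa-1}2\Big\rfloor,\Big\lfloor\sqrt{\frac N{D+2}}\Big\rfloor\Big\},\qquad d=Dk^2.$$
We will show that $K=\Omega(k^2)$. We may assume that $k$ exceeds a large constant, since otherwise $\min\{\kappa^2,N\}=O(1)$ and $K\ge1$ suffices.

There are $k$ disjoint *blocks*, each with $k$ *row users* and $k$ *column users*. There is also a set $C$ of $d$ further users. The total number of users is at most $\min\{N,2d\}$.

An *item* $\pi$ is a pair consisting of a block and a user $c\in C$. Each of the $kd$ items independently generates records as follows.

1. Draw $\theta_\pi$. With probability $1/3$ each, it is $0$, is $1$, or is uniform on $(0,1)$.
2. Choose a row user $a$ and a column user $b$ uniformly from the block. Create the *center* record $\{a,b,c\}$.
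3. For each column user $b'\ne b$ of the block, independently create the *row record* $\{a,b',c\}$ with probability $\rho(1-\theta_\pi)^2$.
4. For each row user $a'\ne a$ of the block, independently create the *column record* $\{a',b,c\}$ with probability $\rho\theta_\pi^2$.

Records carry no information other than their contributors.

Give the center and the row records to $a$, and the column records to $b$. A row or column user then has at most $k$ owners other than itself, and a user in $C$ has at most two per block. Hence $\kappa(I)\le2k+1\le\kappa$ always.

For an ordering $J$, let $\phi_\pi(J)$ indicate that $J$ contains the center of $\pi$ and gives it to its row user. Define
$$f(\theta)=\frac1{kd}\sum_\pi\mathbb E\big[\phi_\pi(\mathcal O(I))\mid\theta_\pi=\theta\big],$$
where the conditioning means that $\pi$ is generated with parameter $\theta$. This function is a polynomial in $\theta$. We show that a small $K$ forces it to vary, while safety forces it to be almost constant.

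### 6.2 What a Small Neighbor Bound Requires

Call an item *pure* if $\theta_\pi\in\{0,1\}$. A record of a pure item is *misplaced* if it is not given to its row user when $\theta_\pi=0$, or not given to its column user when $\theta_\pi=1$. Let $p$ be the probability that a uniformly chosen item is pure and has a misplaced center. Then
$$1-f(0)+f(1)\le3p.$$

Suppose $\mathcal O$ succeeds. A misplaced record $\{a,b',c\}$ of an item with $\theta_\pi=0$ makes one of $b',c$ an owner of the other. The pair $\{b',c\}$ determines the item, and hence the record. The case $\theta_\pi=1$ is symmetric, using pairs of a row user and a user in $C$. There are at most $2d$ users, each with at most $K$ owners, so at most $2dK$ records are misplaced.

A pure item has $1+\operatorname{Bin}(k-1,\rho)$ records. By Chebyshev's inequality, it has fewer than $\rho k/2$ with probability at most $4/(\rho k)$.

Given the instance and the value $\theta_\pi\in\{0,1\}$, the center is uniform among the records of $\pi$. Indeed, each possible set of $n$ records with a designated center has probability $k^{-2}\rho^{n-1}(1-\rho)^{k-n}$, whichever record is designated. The procedure sees only the instance. Therefore
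$$p\le\frac14+\frac4{\rho k}+\frac1{kd}\cdot\frac{2dK}{\rho k/2},$$
and so
$$f(0)-f(1)\ge\frac14-\frac{12}{\rho k}-\frac{12K}{\rho k^2}.\tag{9}$$

### 6.3 What Safety Allows

Let $u^*$ be a row or column user, and let $\pi$ be an item of its block. If $u^*$ is not in the center of $\pi$, exactly one potential record of $\pi$ contains $u^*$. In that case, when $0<\theta_\pi<1$, let $\xi_{\pi,u^*}$ be the derivative in $\theta$ of the log-probability of that record's coin flip, evaluated at $\theta_\pi$. In all other cases, set $\xi_{\pi,u^*}=0$.

For a column record, this score is $2/\theta$ if the record is present and $-2\rho\theta/(1-\rho\theta^2)$ if it is absent. Row records are symmetric. Conditional on $\theta_\pi$ and the center,
$$\mathbb E\xi=0,\qquad \mathbb E|\xi|\le4\rho,\qquad \mathbb E\xi^2\le8\rho.\tag{10}$$

Define
$$Z_{u^*}(J)=\sum_\pi\xi_{\pi,u^*}\,\phi_\pi(J),$$
summing over the $d$ items of the block of $u^*$. The scores of an item add up to the derivative of the log-probability of all its coin flips. Differentiating $f$ and integrating over the uniform part of the prior, which has weight $1/3$, gives
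$$f(1)-f(0)=\frac3{kd}\sum_{u^*}\mathbb E\,Z_{u^*}(\mathcal O(I)),\tag{11}$$
where the sum has $2k^2$ terms. Fix $u^*$ and write $Z=Z_{u^*}$. We need three estimates.

*Without $u^*$.* Given all parameters $\theta_\pi$ and all centers, the scores are independent of each other and of $\mathcal O(I-u^*)$. By (10), $Z(\mathcal O(I-u^*))$ has second moment at most $8\rho d$. Hence $\mathbb E|Z(\mathcal O(I-u^*))|\le\sqrt d$.

*With $u^*$.* By Cauchy–Schwarz, $\mathbb E\,Z(\mathcal O(I))^2\le d\sum_\pi\mathbb E\xi_{\pi,u^*}^2\le d^2$.

*Sensitivity.* For fixed scores and centers, the sensitivity of $Z$ is at most $\Delta=\max_v\Delta_v$, where $\Delta_v$ is the sum of $|\xi_{\pi,u^*}|$ over the items of the block whose centers contain $v$. By (10), $\mathbb E\Delta_v\le4\rho d/k$ for every $v$. The items are independent and each center has three users, so $\sum_v\operatorname{Var}\Delta_v\le24\rho d\le d$. It follows that
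$$\mathbb E\Delta\le\max_v\mathbb E\Delta_v+\Big(\sum_v\operatorname{Var}\Delta_v\Big)^{1/2}\le\frac{4\rho d}k+\sqrt d.$$

For each fixed outcome of the construction, $\mathcal A(J)=Z(J)+\operatorname{Lap}(\Delta)$ is a $(1,0)$-DP mechanism. By safety, $W=\mathcal A(\mathcal O(I))$ and $W'=\mathcal A(\mathcal O(I-u^*))$ are $(\varepsilon,\delta)$-indistinguishable. They remain so after averaging over the construction. Integrating their tail probabilities up to $M=d^{3/2}$ gives
$$\mathbb E\min(|W|,M)\le e^\varepsilon\,\mathbb E|W'|+\delta M\le e^\varepsilon(\sqrt d+\mathbb E\Delta)+\sqrt d,$$
where we used $\delta\le1/N\le1/d$. Since $|z|\le\min(|z|,M)+z^2/M$ for every real $z$,
$$\mathbb E|Z(\mathcal O(I))|\le\mathbb E\min(|W|,M)+\mathbb E\Delta+\frac{d^2}M\le c_\varepsilon\Big(\sqrt d+\frac{\rho d}k\Big),$$
with $c_\varepsilon$ depending only on $\varepsilon$. Substituting into (11),
$$|f(1)-f(0)|\le6c_\varepsilon\big(D^{-1/2}+\rho\big).$$

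Choose $D$ and $\rho$ so that this is at most $1/8$. Once $12/(\rho k)\le1/16$, inequality (9) gives $K\ge\rho k^2/192$. We have proved the following.

**Theorem 6.1.** *Let $\ell\ge3$, let $\varepsilon$ be a constant, and let $\delta\le1/N$. Suppose that an $(\varepsilon,\delta)$-safe ordering procedure, on every instance with $\kappa(I)\le\kappa$, keeps all records and has neighbor bound at most $K$ with probability at least $3/4$. Then*
$$K=\Omega(\min\{\kappa^2,N\}).$$

## 7 FUTURE WORK

Algorithm 1 uses exact expectations and a large number of counters. An efficient procedure with a small logarithmic overhead would be needed in practice. Theorem 6.1 also leaves two directions open. It bounds $\tau$ rather than the error of any particular query, so it does not exclude better samplers that do not assign owners. Its instances are general triple systems, so structured families of records may admit better private orders.

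## REFERENCES

[1] Ishaq Aden-Ali, Adam Sealfon, Adam Smith, Thomas Steinke, and Jonathan Ullman. 2026. Node Differential Privacy via Node-Stable Graph Projections. arXiv:2611.33672.

[2] Borja Balle, Gilles Barthe, and Marco Gaboardi. 2018. Privacy Amplification by Subsampling: Tight Analyses via Couplings and Divergences. In *NeurIPS*.

[3] Reuven Bar-Yehuda and Shimon Even. 1981. A Linear-Time Approximation Algorithm for the Weighted Vertex Cover Problem. *Journal of Algorithms* 2, 2.

[4] Leonid Barenboim and Michael Elkin. 2010. Sublogarithmic Distributed MIS Algorithm for Sparse Graphs Using Nash-Williams Decomposition. *Distributed Computing* 22.

[5] Mark Bun, Jonathan Ullman, and Salil Vadhan. 2014. Fingerprinting Codes and the Price of Approximate Differential Privacy. In *STOC*.

[6] T. Tony Cai, Yichen Wang, and Linjun Zhang. 2023. Score Attack: A Lower Bound Technique for Optimal Differentially Private Learning. arXiv preprint.

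[7] T.-H. Hubert Chan, Elaine Shi, and Dawn Song. 2011. Private and Continual Release of Statistics. *ACM Transactions on Information and System Security* 14, 3.

[8] Laxman Dhulipala, Quanquan C. Liu, Sofya Raskhodnikova, Jessica Shi, Julian Shun, and Shangdi Yu. 2022. Differential Privacy from Locally Adjustable Graph Algorithms: k-Core Decomposition, Low Out-Degree Ordering, and Densest Subgraphs. In *FOCS*.

[9] Cynthia Dwork, Moni Naor, Toniann Pitassi, and Guy N. Rothblum. 2010. Differential Privacy under Continual Observation. In *STOC*.

[10] Cynthia Dwork and Aaron Roth. 2014. The Algorithmic Foundations of Differential Privacy. *Foundations and Trends in Theoretical Computer Science* 9.

[11] Cynthia Dwork, Adam Smith, Thomas Steinke, Jonathan Ullman, and Salil Vadhan. 2015. Robust Traceability from Trace Amounts. In *FOCS*.

[12] Juanru Fang and Ke Yi. 2024. Privacy Amplification by Sampling under User-level Differential Privacy. *Proc. ACM Manag. Data* 2, 1, Article 34.

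[13] Vitaly Feldman and Tijana Zrnic. 2021. Individual Privacy Accounting via a Rényi Filter. In *NeurIPS*.

[14] Hendrik Fichtenberger, Abigail Gentle, Tamalika Mukherjee, and Sayantan Sen. 2026. Private Graph Property Testing. arXiv:2609.14394.

[15] Arun Ganesh, Ryan McKenna, Brendan McMahan, Adam Smith, and Fan Wu. 2025. It's My Data Too: Private ML for Datasets with Multi-User Training Examples. arXiv preprint.

[16] Justin Hsu, Zhiyi Huang, Aaron Roth, Tim Roughgarden, and Zhiwei Steven Wu. 2014. Private Matchings and Allocations. In *STOC*.

[17] Michael Kearns, Mallesh Pai, Aaron Roth, and Jonathan Ullman. 2014. Mechanism Design in Large Games: Incentives and Privacy. In *ITCS*.

[18] Yuan Qiu, Xiaokui Xiao, and Yin Yang. 2026. DP-S4S: Accurate and Scalable Select-Join-Aggregate Query Processing with User-Level Differential Privacy. *Proc. ACM Manag. Data* 4, 3, Article 165.
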